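\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diam}{diam}

\title{Neural feedback approximation for time-discrete stochastic control:
the error estimate from a single recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bokanowski, Chassagneux, Scaratti and Warin proved an averaged error estimate
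for learning Lipschitz feedback policies in a time-discretized control problem
with Lipschitz data, a compact convex control set, and a controlled, possibly
degenerate diffusion coefficient. We derive their estimate, with a constant
independent of the time step, from one second-moment recursion for an auxiliary
vector. Its initial value is the localization error, its source term is the
approximation error, and its terminal value bounds the loss. No exit probability
or maximal inequality is needed, and the initial state may be square integrable
rather than bounded. We also give a self-contained proof of the accompanying
convergence theorem. It yields, on a grid with $N$ steps, policies that are
$\varepsilon$-optimal on average for a given initial law and have Lipschitz
constant $O(N^2\varepsilon^{-2})$.
\end{abstract}

\noindent\textbf{Keywords.} Stochastic optimal control; direct policy learning;
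degenerate diffusions; Lipschitz feedbacks; error estimates.

\medskip
\noindent\textbf{MSC 2020.} Primary: 93E20, 65C30. Secondary: 49M25, 68T07.

\section{Introduction}

A stochastic control problem can be solved numerically by representing the
feedback at each date by a neural network and minimizing the simulated cost, as
proposed in \cite{HE}. To justify this method, one has to pass from an error on
the feedback to an error on the cost. Networks are usually known to approximate
well only on a ball, whereas the state is unbounded and depends on the feedback
being approximated.

Several works address this question. The backward algorithms of \cite{HPBL} are
analyzed under a density assumption on the transitions, and averaged estimates
for deterministic problems are given in \cite{BPW,BW}. For mean field control
with uncontrolled volatility, \cite[Prop.~13]{CL} compares the costs of two
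Lipschitz feedbacks that are close on a ball. On a bounded state space,
\cite[Cor.~4.8]{HFG} gives a pathwise comparison whose constant depends on the
number of dates.

Our subject is the main result of Bokanowski, Chassagneux, Scaratti and Warin
\cite[Thm.~4.6]{BCSW}. It allows unbounded states, a controlled and degenerate
diffusion coefficient, and a merely measurable reference policy, and its constant
does not depend on the number of time steps. Their proof is the only one we know.
It first bounds the distance between two trajectories by a Gronwall argument, and
splits that bound according to whether the state lies in a ball. It then proves a
maximal moment bound, using the Burkholder--Davis--Gundy inequality and a second
Gronwall argument, and deduces a bound on the probability of leaving the ball
\cite[Lemmas~4.1 and 4.3--4.5]{BCSW}. A last computation transfers these
estimates to the costs.

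\medskip
We replace these steps by one recursion. The starting point is that two feedbacks
which take values in a set of diameter $D$, and which are $\delta$-close on the
ball of radius $M$, satisfy
\begin{equation}\label{eq:idea}
 |\alpha(x)-\bar\alpha(x)|\le\delta+\lambda|x|
 \quad\text{for all }x\in\R^d,\qquad \lambda:=D/M .
\end{equation}
Let $Y$ and $X$ be the corresponding trajectories. By \eqref{eq:idea}, the vector
\[
 U=\big(Y-X,\ \text{difference of the accumulated costs},\ \lambda X,\ \lambda\big)
\]
has drift and diffusion coefficients bounded by a multiple of $|U|+\delta$, and
it starts at a point of size $O(\lambda)$. Expanding $\E|U|^2$ over one time step
then proves the estimate (Lemma~\ref{lem:gronwall} and Theorem~\ref{thm:error}),
and does so without the hypothesis that the initial state is bounded.

From \cite{BCSW} we keep the comparison of two trajectories under the same noise,
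and the observation that only one of the two policies has to be Lipschitz
\cite[Rem.~4.2]{BCSW}. Treating the running cost as a state variable is
classical, and \eqref{eq:idea} comes from the pointwise bound behind Markov's
inequality. The simplification consists in applying that bound to the feedbacks
themselves and carrying $(\lambda X,\lambda)$ as part of the error.

\medskip
The convergence theorem \cite[Thm.~4.10]{BCSW} requires, in addition, Lipschitz
policies that are nearly optimal. In \cite{BCSW} they come from measurable
selection and a density argument, which leaves their Lipschitz constant
unquantified \cite[Rem.~4.13]{BCSW}; see \cite{PY} for a qualitative result for
non-degenerate diffusions in continuous time. We construct them directly, with an
explicit constant (Proposition~\ref{prop:lip}). The construction combines three
known devices: the verification identity of dynamic programming, a form of the
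performance difference lemma \cite{KL}; policies that are constant on the cells of
a grid (see, e.g., \cite{SYL}); and the grid-shifting argument of Hochbaum and
Maass \cite{HM}. It plays no role in the proof of the error estimate.

\medskip
Sections~\ref{sec:cont} and \ref{sec:disc} describe the problem and the
algorithm. Section~\ref{sec:conv} proves the error estimate and then the
convergence theorem. The grid construction used for the latter is in
Appendix~\ref{app}.

\medskip\noindent\textbf{Notation.}
Vectors carry the Euclidean norm and matrices the Frobenius norm, both written
$|\cdot|$. We write $B_M:=\{x\in\R^d:|x|\le M\}$, and $[\varphi]$ is the
Lipschitz constant of a map $\varphi$. Pairs $(x,a)$ of a state and a control are
measured with the distance $|x-y|+|a-a'|$.

\section{Continuous-time setting}\label{sec:cont}

Let $T>0$, and let $w$ be an $m$-dimensional Brownian motion with respect to a
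filtration $(\cF_t)$. The underlying problem is to minimize, over progressively
measurable controls $(a_t)$ with values in $A\subset\R^q$,
\[
 \E\bigg[\int_0^T f(t,y_t,a_t)\,dt+g(y_T)\bigg],\qquad
 dy_t=b(t,y_t,a_t)\,dt+\sigma(t,y_t,a_t)\,dw_t .
\]
Here $y_t$ and $b$ take values in $\R^d$, $\sigma$ in $\R^{d\times m}$, and $f,g$
in $\R$. Our results concern the time discretization of this problem, under the
following standing assumption.

\begin{assumption}\label{ass}
The set $A$ is non-empty, compact and convex, with $D:=\diam(A)$. There is
$K\ge1$ such that $g$ and, for every $t\in[0,T]$, the maps $b(t,\cdot,\cdot)$,
$\sigma(t,\cdot,\cdot)$, $f(t,\cdot,\cdot)$ are $K$-Lipschitz, and
\[
 |b(t,x,a)|+|\sigma(t,x,a)|\le K(1+|x|),\qquad (t,x,a)\in[0,T]\times\R^d\times A .
\]
\end{assumption}

This follows from \cite[Assumptions~2.1 and 2.3]{BCSW}, with $K$ depending only
on $T$ and the data.

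\section{Discrete-time setting and feedback control formulation}\label{sec:disc}

\subsection{Discrete-time setting}

Let $N\ge1$, $\tau:=T/N$, $t_k:=k\tau$ and
$Z_{k+1}:=(w_{t_{k+1}}-w_{t_k})/\sqrt\tau$. We write $b_k,\sigma_k,f_k$ for the
coefficients at time $t_k$. A control is a sequence $a=(a_k)_{0\le k<N}$, where
$a_k$ is $A$-valued and $\cF_{t_k}$-measurable. Its trajectory from $X_0=x$, its
cost, and the value of the problem are
\begin{gather}
 X_{k+1}=F_k(X_k,a_k),\qquad
 F_k(x,a):=x+\tau b_k(x,a)+\sqrt\tau\,\sigma_k(x,a)Z_{k+1},\label{eq:euler}\\
 J(x,a):=\E\bigg[\tau\sum_{k=0}^{N-1}f_k(X_k,a_k)+g(X_N)\bigg],\qquad
 V_0(x):=\inf_a J(x,a).\notag
\end{gather}
If a vector $v$ and a matrix $S$ are square integrable and $(v,S)$ is independent
of $Z_{k+1}$, then
\begin{equation}\label{eq:square}
 \E|v+\sqrt\tau\,SZ_{k+1}|^2=\E|v|^2+\tau\,\E|S|^2,
\end{equation}
because $Z_{k+1}$ is centered with identity covariance.

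\subsection{Feedback control formulation and algorithm}

Let $\cG$ be the set of Borel maps from $\R^d$ to $A$, and
$\cG_L:=\{\phi\in\cG:[\phi]\le L\}$. A policy $\alpha\in\cG^N$ defines a control
through $a_k=\alpha_k(X_k)$. Its cost, written $J(x,\alpha)$, therefore satisfies
$J(x,\alpha)\ge V_0(x)$.

Throughout, the initial state $\xi$ is a square-integrable random vector
independent of $\cF_T$, realized on a product extension of the probability space.
By Fubini's theorem, $\E J(\xi,\alpha)$ is the expected cost of $\alpha$ when
\eqref{eq:euler} starts from $\xi$. All expectations below are well defined.
Indeed, for a given control, each of the finitely many steps \eqref{eq:euler} is
Lipschitz and of linear growth in $L^2$, uniformly in the control. Hence the
trajectories are square integrable, $J$ has linear growth in $x$, and $V_0$ is
finite and Lipschitz.

The following procedure is \cite[Algorithm~3.2]{BCSW}.

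\begin{algo}\label{algo}
Given $\eta>0$ and a non-empty class $\hat\cG\subseteq\cG$, for instance of
neural networks, choose $\hat\alpha\in\hat\cG^N$ with
\[
 \E J(\xi,\hat\alpha)\le\inf_{\alpha\in\hat\cG^N}\E J(\xi,\alpha)+\eta,
\]
and return $\hat V_0:=J(\cdot,\hat\alpha)$.
\end{algo}

The accuracy of the class on a ball is measured by
$d_{\infty,B_M}(\phi,\hat\cG):=\inf_{\psi\in\hat\cG}\sup_{B_M}|\phi-\psi|$.

\section{Convergence analysis}\label{sec:conv}

We begin with the recursion. For $L\ge0$, define the following constants, none of
which depends on $N$:
\begin{equation}\label{eq:const}
 \kappa:=2K(L+4),\qquad c:=2\kappa+(T+1)\kappa^2,\qquad
 C_{T,L}:=(1+K)\sqrt{c}\,e^{cT/2}.
\end{equation}

\begin{lemma}[\textbf{Gronwall estimate}]\label{lem:gronwall}
Let Assumption~\ref{ass} hold and $\xi\in L^2$. Suppose that
$\alpha\in\cG_L^N$, $\bar\alpha\in\cG^N$ and
$\lambda,\delta_0,\dots,\delta_{N-1}\ge0$ satisfy
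\begin{equation}\label{eq:affine}
 |\alpha_k(x)-\bar\alpha_k(x)|\le\delta_k+\lambda|x|,
 \qquad x\in\R^d,\quad 0\le k<N .
\end{equation}
Then
\[
 \big|\E J(\xi,\alpha)-\E J(\xi,\bar\alpha)\big|
 \le C_{T,L}\bigg(\tau\sum_{k=0}^{N-1}\delta_k^2
 +\lambda^2\big(1+\E|\xi|^2\big)\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Y$ and $X$ be the trajectories of $\alpha$ and $\bar\alpha$, both started
from $\xi$ and driven by $(Z_k)$. For $\varphi\in\{b,\sigma,f\}$, put
$\bar\varphi_k:=\varphi_k(X_k,\bar\alpha_k(X_k))$ and
$\Delta\varphi_k:=\varphi_k(Y_k,\alpha_k(Y_k))-\bar\varphi_k$. Then
$U_{k+1}=U_k+\tau P_k+\sqrt\tau\,S_kZ_{k+1}$, where
\[
 U_k:=\begin{pmatrix}Y_k-X_k\\ \tau\sum_{j<k}\Delta f_j\\ \lambda X_k\\ \lambda\end{pmatrix},
 \qquad
 P_k:=\begin{pmatrix}\Delta b_k\\ \Delta f_k\\ \lambda\bar b_k\\ 0\end{pmatrix},
 \qquad
 S_k:=\begin{pmatrix}\Delta\sigma_k\\ 0\\ \lambda\bar\sigma_k\\ 0\end{pmatrix}.
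\]
Each of $|Y_k-X_k|$, $\lambda|X_k|$, $\lambda$ and $\delta_k$ is at most
$H_k:=(|U_k|^2+\delta_k^2)^{1/2}$. Inserting $\alpha_k(X_k)$ and using
\eqref{eq:affine}, we get
\[
 |\alpha_k(Y_k)-\bar\alpha_k(X_k)|\le L|Y_k-X_k|+\delta_k+\lambda|X_k|\le(L+2)H_k .
\]
Assumption~\ref{ass} now gives $|\Delta\varphi_k|\le K(L+3)H_k$ and
$\lambda|\bar b_k|+\lambda|\bar\sigma_k|\le2KH_k$. Thus
$|P_k|,|S_k|\le\kappa H_k$. By \eqref{eq:square} and $\tau\le T$, the numbers
$u_k:=\E|U_k|^2$ satisfy
\[
 u_{k+1}=u_k+\tau\,\E\big[2\langle U_k,P_k\rangle+\tau|P_k|^2+|S_k|^2\big]
 \le u_k+c\tau\,(u_k+\delta_k^2).
\]
Since $(1+c\tau)^N\le e^{cT}$ and $c\ge1$, iteration yields
\[
 u_N\le c\,e^{cT}\bigg(u_0+\tau\sum_{k=0}^{N-1}\delta_k^2\bigg),
 \qquad\text{where } u_0=\lambda^2\big(1+\E|\xi|^2\big).
\]
Finally, the two realized costs differ by
$\big|\tau\sum_{j<N}\Delta f_j+g(Y_N)-g(X_N)\big|\le(1+K)|U_N|$, and
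$\E|U_N|\le\sqrt{u_N}$.
\end{proof}

The main result follows.

\begin{theorem}[\textbf{Error estimate}]\label{thm:error}
Let Assumption~\ref{ass} hold and $\xi\in L^2$. Let $\varepsilon\ge0$, and let
$\bar\alpha\in\cG^N$ satisfy $\E J(\xi,\bar\alpha)\le\E V_0(\xi)+\varepsilon$.
Let $L\ge0$, and let $\hat V_0$ be returned by Algorithm~\ref{algo} for a class
$\hat\cG_L\subseteq\cG_L$ and a tolerance $\eta>0$. Then, for every $M>0$,
\begin{multline*}
 \E\big|\hat V_0(\xi)-V_0(\xi)\big|\\
 \le C_{T,L}\Bigg[\bigg(\tau\sum_{k=0}^{N-1}
 d^2_{\infty,B_M}(\bar\alpha_k,\hat\cG_L)\bigg)^{1/2}
 +\frac{\diam(A)}{M}\big(1+\E|\xi|^2\big)^{1/2}\Bigg]+\varepsilon+\eta,
\end{multline*}
where $C_{T,L}$ is given by \eqref{eq:const} and depends only on $T$, $L$ and $K$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
In \cite[Thm.~4.6]{BCSW} it is assumed that $|\xi|\le R$ almost surely and that
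$M>R$, and the denominator is $M-R$. Since $1/M\le1/(M-R)$,
Theorem~\ref{thm:error} contains that statement. In both versions the constant is
exponential in $L^2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Take any $\alpha\in\hat\cG_L^N$, and set
$\delta_k:=\sup_{B_M}|\alpha_k-\bar\alpha_k|$ and $\lambda:=D/M$. Then
\eqref{eq:affine} holds: its left-hand side is at most $\delta_k$ on $B_M$, and at
most $D\le\lambda|x|$ elsewhere. Since $\hat V_0\ge V_0$, the defining properties
of $\hat\alpha$ and $\bar\alpha$ and Lemma~\ref{lem:gronwall} give
\begin{align*}
 \E\big|\hat V_0(\xi)-V_0(\xi)\big|
 &\le\E J(\xi,\alpha)-\E J(\xi,\bar\alpha)+\varepsilon+\eta\\
 &\le C_{T,L}\bigg[\Big(\tau\sum_{k=0}^{N-1}\delta_k^2\Big)^{1/2}
 +\lambda\big(1+\E|\xi|^2\big)^{1/2}\bigg]+\varepsilon+\eta .
\end{align*}
It remains to take the infimum over each $\alpha_k\in\hat\cG_L$.
\end{proof}

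We turn to convergence. The next statement is \cite[Thm.~4.10]{BCSW}, with the
compact support hypothesis on $\xi$ removed.

\begin{theorem}[\textbf{Convergence}]\label{thm:conv}
Let Assumption~\ref{ass} hold, let $\xi\in L^2$, and fix $N$. Let
$\hat\cG_L^\Theta\subseteq\cG_L$, for $L\ge0$ and $\Theta\ge1$, be classes such
that
\begin{equation}\label{eq:universal}
 \lim_{\Theta\to\infty}d_{\infty,B_M}(\phi,\hat\cG_L^\Theta)=0
 \qquad\text{for all } L\ge0,\ M>0,\ \phi\in\cG_L .
\end{equation}
For every $\delta>0$ there are $L\ge0$, $\bar\Theta\ge1$ and $\bar\eta>0$ with the
following property. If $\Theta\ge\bar\Theta$ and $0<\eta\le\bar\eta$, then every
output $\hat V_0$ of Algorithm~\ref{algo} for $\hat\cG_L^\Theta$ and $\eta$
satisfies $\E|\hat V_0(\xi)-V_0(\xi)|\le\delta$.
\end{theorem}

To use \eqref{eq:universal} in Theorem~\ref{thm:error}, we need a Lipschitz
reference policy. Set
\[
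 \Lambda:=2K(1+T)e^{2K^2T},\qquad C_0:=\Lambda\big(\sqrt d+dD\big).
\]

\begin{proposition}\label{prop:lip}
Let Assumption~\ref{ass} hold and $\xi\in L^2$. For every integer $n\ge1$ there
is $\bar\alpha\in\cG_L^N$, with $L=\sqrt d\,Dn^2$, such that
\[
 \E J(\xi,\bar\alpha)\le\E V_0(\xi)+C_0N/n .
\]
\end{proposition}

\begin{proof}
Define $W_N:=g$ and, for $k=N-1,\dots,0$,
\[
 Q_k(x,a):=\tau f_k(x,a)+\E W_{k+1}(F_k(x,a)),\qquad
 W_k(x):=\min_{a\in A}Q_k(x,a).
\]
By \eqref{eq:square}, the map $F_k:\R^d\times A\to L^2$ is Lipschitz with constant
$((1+K\tau)^2+K^2\tau)^{1/2}\le1+2K^2\tau$. Hence
$[W_k]\le[Q_k]\le K\tau+(1+2K^2\tau)[W_{k+1}]$. By induction, the minima are
attained and all these Lipschitz constants are at most $\Lambda/2$. Therefore
$r_k(x,a):=Q_k(x,a)-W_k(x)$ is $\Lambda$-Lipschitz, and $\min_a r_k(x,a)=0$ for
every $x$.

For any control, $(X_k,a_k)$ is independent of $Z_{k+1}$, so that
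\[
 \E\,r_k(X_k,a_k)=\E\big[\tau f_k(X_k,a_k)+W_{k+1}(X_{k+1})-W_k(X_k)\big].
\]
Summing over $k$ gives $J(x,a)=W_0(x)+\sum_k\E\,r_k(X_k,a_k)$. In particular
$V_0\ge W_0$. Consequently, for any policy $\bar\alpha$ with trajectory $X$
started from $\xi$,
\[
 \E J(\xi,\bar\alpha)\le\E V_0(\xi)
 +\sum_{k=0}^{N-1}\E\,r_k\big(X_k,\bar\alpha_k(X_k)\big).
\]
We choose the components in increasing order of $k$. Once
$\bar\alpha_0,\dots,\bar\alpha_{k-1}$ are fixed, so is the law of $X_k$.
Lemma~\ref{lem:grid}, applied to this law and to $r_k$, provides
$\bar\alpha_k\in\cG_L$ for which the $k$-th term of the sum is at most $C_0/n$.
\end{proof}

\begin{remark}[Size of the Lipschitz constant]
An $\varepsilon$-optimal policy thus exists in $\cG_L^N$ for
$L=\sqrt d\,D\lceil C_0N/\varepsilon\rceil^2$. The policy depends on the law of
$\xi$, but $L$ does not. We do not claim that this bound is sharp.
\end{remark}

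\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Set $\varepsilon=\bar\eta=\delta/4$, and take $L$ and $\bar\alpha$ from
Proposition~\ref{prop:lip} with $n=\lceil C_0N/\varepsilon\rceil$. In the bound of
Theorem~\ref{thm:error}, first choose $M$ so that the term containing $\diam(A)$
contributes at most $\delta/4$. By \eqref{eq:universal}, the term containing the
$N$ distances also contributes at most $\delta/4$ for all sufficiently large
$\Theta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCSW}
O.~Bokanowski, J.-F.~Chassagneux, M.~Scaratti, and X.~Warin.
Neural feedback approximation for stochastic control with degenerate diffusions:
error estimates and numerical analysis. arXiv:2607.10254, 2026.

\bibitem{BPW}
O.~Bokanowski, A.~Prost, and X.~Warin.
Neural networks for first order HJB equations and application to front
propagation with obstacle terms. \emph{Partial Differ. Equ. Appl.}, 4, 2023.

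\bibitem{BW}
O.~Bokanowski and X.~Warin.
Representation results and error estimates for differential games with
applications using neural networks. arXiv:2402.02792, 2024.

\bibitem{CL}
R.~Carmona and M.~Lauri\`ere.
Convergence analysis of machine learning algorithms for the numerical solution of
mean field control and games: II -- the finite horizon case.
arXiv:1908.01613, 2019.

\bibitem{HE}
J.~Han and W.~E.
Deep learning approximation for stochastic control problems.
arXiv:1611.07422, 2016.

\bibitem{HFG}
G.~He, D.~Filipovi\'c, and L.~Gonon.
Random feature neural networks for stochastic optimal control.
arXiv:2611.30804, 2026.

\bibitem{HM}
D.~S. Hochbaum and W.~Maass.
Approximation schemes for covering and packing problems in image processing and
VLSI. \emph{J. ACM}, 32(1):130--136, 1985.

\bibitem{HPBL}
C.~Hur\'e, H.~Pham, A.~Bachouch, and N.~Langren\'e.
Deep neural networks algorithms for stochastic control problems on finite
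horizon: convergence analysis. \emph{SIAM J. Numer. Anal.}, 59(1):525--557, 2021.

\bibitem{KL}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{Proc. 19th International Conference on Machine Learning}, 2002.

\bibitem{PY}
S.~Pradhan and S.~Y\"uksel.
Near optimality of Lipschitz and smooth policies in controlled diffusions.
arXiv:2405.16223, 2024.

\bibitem{SYL}
N.~Saldi, S.~Y\"uksel, and T.~Linder.
Asymptotic optimality of finite approximations to Markov decision processes with
Borel spaces. arXiv:1503.02244, 2015.

\end{thebibliography}

\appendix
\section{Technical result: Lipschitz near-minimizers}\label{app}

\begin{lemma}\label{lem:grid}
Let $A\subset\R^q$ be non-empty, compact and convex, of diameter $D$. Let
$r:\R^d\times A\to\R$ be $\Lambda$-Lipschitz, with $\min_a r(x,a)=0$ for every
$x$. For every Borel probability measure $\mu$ on $\R^d$ and every integer
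$n\ge1$, there is $\phi:\R^d\to A$ such that
\[
 [\phi]\le\sqrt d\,Dn^2,\qquad
 \int r(x,\phi(x))\,\mu(dx)\le\frac{\Lambda(\sqrt d+dD)}{n}.
\]
\end{lemma}

\begin{proof}
Put $\rho:=n^{-2}$ and $I_x:=x+[0,\rho]^d$. The $n$ sets
$\Gamma_j:=j\rho+n^{-1}\Z$, $0\le j<n$, partition $\rho\Z$. Let $E_j$ be the set
of $x$ such that $(x_i,x_i+\rho]$ meets $\Gamma_j$ for some coordinate $i$. Each
of these intervals contains exactly one point of $\rho\Z$, so every $x$ lies in at
most $d$ of the sets $E_j$. We may therefore fix $j$ with $\mu(E_j)\le d/n$.

On each cell $z+[0,1/n)^d$, $z\in\Gamma_j^d$, let $\psi$ be constant and equal to
a zero of $r(z,\cdot)$. Then $r(x,\psi(x))\le\Lambda\sqrt d/n$ for all $x$. Let
$\phi(x)$ be the mean of $\psi$ over $I_x$, which belongs to $A$ by convexity.
Changing one coordinate of $x$ by $s$ replaces a fraction at most $|s|/\rho$ of
$I_x$ by a set of the same volume, and so changes $\phi(x)$ by at most
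$D|s|/\rho$. Summing over the coordinates gives $[\phi]\le\sqrt d\,D/\rho$.

If $x\notin E_j$, then $I_x$ lies in a single cell and $\phi(x)=\psi(x)$. On $E_j$
we use $r\le\Lambda D$, which holds because $r(x,\cdot)$ vanishes somewhere in
$A$. The integral is thus at most $\Lambda\sqrt d/n+\Lambda D\,d/n$.
\end{proof}

\end{document}
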